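# Limits of Model Vanishing for Counting K-ARMA Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoare, Matteson and Wells observed that K-ARMA clustering, started from a random partition into too many clusters, tends to lose the surplus ones. They suggested reading the number $K$ of underlying processes from what remains. We determine how far this idea can be taken for Gaussian ARMA($p,q$) mixtures fitted by least squares. The number $k$ of initial clusters is fixed, the number $n$ of series tends to infinity, and their length $T$ grows faster than $\log n$. Put $d=p+q$.

When the processes share an innovation variance and lie at distances of order $T^{-1/2}$ from one identifiable model, we find the limit law of the final number of clusters. For $d\ge3$ it is the law of the number of vertices of the convex hull of $k$ Gaussian points in $\mathbb R^d$, so it does not depend on $K$.

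For fixed processes satisfying a nondegeneracy condition, and $d\ge2$, we prove a sharp lower bound on $k$. As $K\to\infty$, the most favorable mixture needs $\log k\sim c_dK^{2/(d-1)}\log K$, where $c_d$ is determined by the sphere packing density of $\mathbb R^{d-1}$. For AR(2) and ARMA(1,1) models this is $k=K^{(1+o(1))K^2/\pi^2}$.

## 1 Introduction

A large collection of time series is often summarized by a few models, one for each group of similar series. The number of groups is rarely known. An algorithm that found this number during an ordinary run would save a separate round of model selection.

The K-ARMA algorithm of Hoare, Matteson and Wells [1] appears to do so. It alternates between fitting an ARMA model to each cluster and moving each series to the model that fits it best. A cluster that receives no series loses its model, an event they call *model vanishing*. In their simulations, a random partition into too many clusters often shrank to about the right number. They proposed this as a way to handle an unknown number of clusters, and left its mechanism as an open question.

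Random partitioning has been studied empirically for K-Means [2], and it is known to place all initial centers near the middle of the data [3]. Guarantees for starting with extra clusters use a different initialization: about $K\log K$ sampled data points, followed by pruning, suffice for $K$ balanced and well separated Gaussians [4, 5]. In high dimension with high noise, K-Means simply returns its initial partition [6]. None of these results gives the number of clusters that survive a random partition in fixed dimension.

We study that number for Gaussian ARMA mixtures with $d$ parameters per model, as the number and length of the series grow with $k$ fixed. There are two main results.

- When the processes are a fixed number of standard errors apart, we obtain the limit law of the count at termination (Theorem 2). All $k$ clusters survive if $d=1$. For $d\ge3$ the law is the same for every such mixture. The case $d=2$ is critical.
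- When the processes are fixed and nondegenerate and $d\ge2$, we find the least $k$ with which any mixture of $K$ processes can be counted correctly (Theorem 6). We determine its logarithm to first order as $K\to\infty$. This $k$ grows faster than every power of $K$.

### 1.1 A Motivating Example

Take many long AR(1) series with unit innovation variance and coefficients $-0.6$, $0.2$ and $0.6$ in equal proportions. Every cell of a random partition contains nearly the same blend of the three. All $k$ fitted coefficients are therefore close to the pooled value $0.05$.

At the first assignment, series with coefficient $-0.6$ choose the smallest fitted value, and all the others choose the largest. Two clusters remain, whichever $k\ge2$ was fixed. The answer is two because an interval has two endpoints. With more parameters the interval becomes a random polytope, whose vertices take the place of the endpoints.

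### 1.2 Organization

Section 2 specifies the algorithm and recalls some facts about Gaussian polytopes. Section 3 treats overlapping clusters, and Section 4 treats separated clusters. Section 5 discusses limitations. Appendix A contains the estimates for the ARMA criterion, and Appendix B proves the two main theorems.

## 2 K-ARMA and Random Partitioning

Let $d=p+q$, and let $\mathcal M\subset\mathbb R^d$ be a compact set of causal, invertible parameters $\beta=(\phi,\theta)$. For a series $X$ of length $T$, set $e_t=0$ for $t\le\max(p,q)$ and
$$e_t(\beta)=X_t-\sum_{i=1}^p\phi_iX_{t-i}-\sum_{j=1}^q\theta_je_{t-j}(\beta)$$
afterwards. The loss is the conditional sum of squares $L(X,\beta)=\frac1{2T}\sum_te_t(\beta)^2$.

> **Algorithm 1: K-ARMA with random partitioning**
>
> **Data:** series $X_1,\dots,X_n$ and an integer $k\ge2$.
>
> 1. Give the series independent uniform labels in $\{1,\dots,k\}$.
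> 2. *Update.* Delete the empty clusters. Fit each remaining cluster by minimizing its total loss over $\mathcal M$.
> 3. *Assignment.* Move each series to a model of least loss, and return to step 2.

The minimization is exact, as in the convergence theorem of [1]. Ties may be broken in any way. The number of clusters never increases, and $N$ denotes its eventual value.

The series are independent. Each comes from process $c\in\{1,\dots,K\}$ with fixed probability $w_c>0$. Process $c$ is a centered stationary Gaussian ARMA process with parameter $b_c\in\mathcal M$ and innovation variance $\sigma_c^2>0$. Limits in $n$ are taken under
$$k,K\text{ fixed},\qquad n\to\infty,\qquad T/\log n\to\infty.\tag{1}$$

For a process with parameter $b$ and unit innovation variance, let $\ell_b(\beta)=\lim_{T\to\infty}\mathbb E L(X,\beta)$. This is half a one-step prediction error, so it is minimized at $\beta=b$. Call $b$ *regular* if it is interior to $\mathcal M$, is the only minimizer, and $\nabla^2\ell_b(b)$ is positive definite. This is the usual identifiability condition. Every interior AR($p$) parameter is regular.

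### 2.1 Relationship to Gaussian Polytopes

Let $Z_1,\dots,Z_k$ be independent $N(0,I_d)$ vectors, and let $V_{k,d}$ be the number of vertices of their convex hull. For fixed $d$, its mean has order $(\log k)^{(d-1)/2}$ [7, 8].

In the plane, the line through $Z_1$ and $Z_2$ has signed distance $N(0,\frac12)$ from the origin. Counting edges as in [7] and integrating by parts gives
$$\mathbb EV_{k,2}=k(k-1)\int\Phi(t)^{k-2}\frac{e^{-t^2}}{\sqrt\pi}\,dt=2\sqrt\pi\;\mathbb E\max_{j\le k}Z_{j,1}\le\sqrt{8\pi\log k},\tag{2}$$
where $\Phi$ is the standard normal distribution function.

For a unit vector $u$, let $j(u)$ be the index that maximizes $\langle u,Z_j\rangle$. This is the rounding rule of Frieze and Jerrum [9]. The following bounds on it are standard in kind.

**Lemma 1.** *For $d\ge2$ and unit vectors $u,v$,*
$$1-2|u-v|\sqrt{\log k}\ \le\ \mathbb P\big(j(u)=j(v)\big)\ \le\ k^{-|u-v|^2/4}.$$

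*Proof.* Along a great circle through $u$ and $v$, the number of changes of the maximizer is distributed as $V_{k,2}$. By rotation invariance, an arc of angle $\alpha$ contains $\alpha\,\mathbb EV_{k,2}/(2\pi)$ changes on average. The shorter arc from $u$ to $v$ has $\alpha\le\pi|u-v|/2$, so (2) gives the lower bound.

For the upper bound, put $\rho=\langle u,v\rangle$. The vectors $U=(\langle u,Z_j\rangle)_j$ and $U'=(\langle v,Z_j\rangle)_j$ are standard Gaussian with coordinatewise correlation $\rho$. For $\rho\ge0$, Gaussian hypercontractivity [10, Chapter 11] gives
$$\mathbb P(U\in A,\ U'\in A)\le\mathbb P(U\in A)^{2/(1+\rho)}$$
for every Borel set $A$. Take $A$ to be the set where coordinate $j$ is largest, and sum over $j$. The result is $k^{-(1-\rho)/(1+\rho)}\le k^{-|u-v|^2/4}$.

For $\rho<0$, the differences $U_j-U_l$ and $U'_j-U'_{l'}$ are negatively correlated. By Slepian's inequality the probability is at most its value $1/k$ at $\rho=0$, which suffices. ∎

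## 3 Overlapping Clusters

One series estimates its own parameter with an error of order $T^{-1/2}$. To hold the separation fixed in units of standard errors, fix a regular $b_0$ and vectors $h_1,\dots,h_K$, and suppose that
$$b_c=b_0+h_c/\sqrt T,\qquad\sigma_1=\dots=\sigma_K.\tag{3}$$
The $h_c$ may be arbitrarily far apart, and $K=1$ is allowed.

Put $J=\nabla^2\ell_{b_0}(b_0)$, $\bar h=\sum w_ch_c$ and $\mu_c=J^{1/2}(h_c-\bar h)$. Let $f$ be the density of $\sum w_cN(\mu_c,I)$, and let $\Gamma$ be its covariance matrix.

For $d=2$ we need one more random variable. Start with $k$ independent $N(0,k\Gamma)$ points and an independent planar Poisson process of intensity $f(0)$. Repeat the following until no current points remain.

1. Count the vertices of the convex hull of the current points.
2. Form the Voronoi cells of the current points. The new points are the means of the Poisson points in those bounded cells that contain any.

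Let $W$ be the total count.

**Theorem 2.** *Assume (1) and (3). Then the final number of clusters converges in distribution:*
$$N\ \Longrightarrow\ \begin{cases}k,&d=1,\\ W,&d=2,\\ V_{k,d},&d\ge3.\end{cases}$$

For $d\ge3$, the count therefore carries no information in the limit about $K$, the weights or the separation. Since $V_{k,d}\ge\min(k,d+1)$, its probability of being correct tends to zero whenever $K\le d<k$.

For $d=2$, the variable $W$ is at least the first vertex count $V_{k,2}$. The two agree if the first bounded cells miss the Poisson process. Since $\Gamma\succeq I$, these cells lie in a ball of radius $O_p(\|\Gamma\|)$. Hence the law of $W$ also approaches that of $V_{k,2}$ as $f(0)\|\Gamma\|^2\to0$. This happens when the $h_c$ are dilated and none equals $\bar h$.

The proof, in Appendix B, must rule out further losses over an unbounded number of iterations. It applies unchanged to K-Means.

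**Corollary 3.** *Run K-Means from a random partition into a fixed number $k$ of clusters, deleting empty clusters, on $n$ independent observations from a fixed finite mixture of Gaussians with identity covariance in $\mathbb R^d$. If $d\ge3$, the final number of clusters converges in distribution to $V_{k,d}$ as $n\to\infty$.*

## 4 Separated Clusters

Now fix distinct regular parameters $b_1,\dots,b_K$ and arbitrary innovation variances. Write $F_c=\sigma_c^2\ell_{b_c}$. Call the mixture *admissible* if both of the following hold.

- The pooled criterion $\sum w_cF_c$ has a unique minimizer $\beta^*$, which is interior to $\mathcal M$ and has positive definite Hessian $H$.
- Every gradient $g_c=\nabla F_c(\beta^*)$ is nonzero.

For AR($p$) models, this says only that the pooled least squares fit is interior to $\mathcal M$ and differs from every $b_c$. Define
$$G=\sum_cw_cg_cg_c^\top,\qquad v_c=G^{1/2}H^{-1}g_c,\qquad u_c=v_c/|v_c|.$$
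The directions $u_c$ are well defined, because $|v_c|^2\ge w_c(g_c^\top H^{-1}g_c)^2>0$. We first reduce the problem to one about these directions.

**Lemma 4.** *Assume (1) and an admissible mixture. The probability that $N=K$ and the probability that Algorithm 1 returns the true partition both converge to*
$$\pi_k=\mathbb P\big(j(u_1),\dots,j(u_K)\text{ are distinct}\big).$$

*Proof.* Let $\beta_T^*$ minimize $\mathbb EL(X_1,\cdot)$. By Lemma 7 in Appendix A, $\beta_T^*\to\beta^*$, and each initial fit $\hat\beta_j$ tends to $\beta^*$ in probability. For large $T$, the vectors $\nabla L(X_i,\beta_T^*)$ are centered and have bounded fourth moments. Their covariance tends to $G$. The first order condition and the central limit theorem give, jointly in $j$,
$$\sqrt{n/k}\,(\hat\beta_j-\beta_T^*)\Longrightarrow-H^{-1}G^{1/2}Z_j.$$
By Lemma 7 again, uniformly over the series $X_i$ from process $c$,
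$$\sqrt{n/k}\,\big(L(X_i,\hat\beta_j)-L(X_i,\beta_T^*)\big)=\big\langle g_c,\sqrt{n/k}\,(\hat\beta_j-\beta_T^*)\big\rangle+o_p(1).$$
The right side converges to $-\langle v_c,Z_j\rangle$, and these limits have no ties in $j$. With probability tending to one, all series from process $c$ therefore choose the same model. The $K$ choices converge jointly to $(j(u_c))_c$.

If two choices coincide, then $N<K$. If they are distinct, the first assignment is the true partition, and the next fits tend to the $b_c$. Since $F_c(b_c)<F_c(b_{c'})$ for $c'\ne c$, Lemma 7 shows that, with probability tending to one, no series moves again. ∎

Each $Z_{j(u_c)}$ is a vertex of the convex hull, so the same proof bounds the count.

**Corollary 5.** *Under the assumptions of Lemma 4, $\limsup_n\mathbb EN\le\mathbb EV_{k,d}$. The right side equals $2$ for $d=1$ and is at most $\sqrt{8\pi\log k}$ for $d=2$.*

For $d\ge2$, retaining even a fixed fraction of $K$ clusters on average thus requires $\log k$ of order at least $K^{2/(d-1)}$. Retaining all of them costs a further logarithm, with a constant that we can identify.

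Let $\omega_m$ be the volume of the unit ball in $\mathbb R^m$, and let $\Delta_m$ be the largest density of a packing of $\mathbb R^m$ by equal balls. Put
$$\tau_d(K)=\left(\frac{\omega_{d-1}\,K}{d\,\omega_d\,\Delta_{d-1}}\right)^{2/(d-1)}\log K.$$

**Theorem 6.** *Let $d\ge2$ and $0<\varepsilon<1$, and suppose that $\mathcal M$ contains a regular point. As $K\to\infty$:*

1. *$\pi_k\to0$, uniformly over all admissible mixtures of $K$ processes and all $k$ with $\log k\le(1-\varepsilon)\tau_d(K)$.*
2. *There are admissible mixtures of $K$ processes, with equal weights and variances, for which $\pi_k\to1$ uniformly over all $k$ with $\log k\ge(1+\varepsilon)\tau_d(K)$.*

Since $\Delta_1=1$ and $\Delta_2=\pi/\sqrt{12}$, the thresholds for two and three parameters are
$$k=K^{(1+o(1))K^2/\pi^2}\qquad\text{and}\qquad k=K^{(1+o(1))\sqrt3K/(2\pi)}.$$
The first applies to both model classes in the vanishing experiments of [1]. Moving the processes farther apart cannot lower it, because part 1 covers every admissible mixture.

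## 5 Discussion

In the two regimes studied here, model vanishing is a poor way to count clusters. Under (3) with $d\ge3$, the limiting count ignores the mixture. For admissible mixtures with $d\ge2$, a correct count needs superpolynomially many initial clusters. Several questions remain.

- We give no rates in $n$. For ten AR(2) processes, 250 series and $k=10$, Table 1 of [1] reports 8.04 clusters on average, whereas $\mathbb EV_{10,2}<5.5$. Our limit does not describe that experiment, in which each initial fit uses only about 25 series.
- We take $n\to\infty$ before letting $k$ or $K$ grow. If $k$ is comparable to $n$, the initial fits no longer gather near one point, and the method resembles prototype initialization.
- Theorem 2 is not uniform in the separation. The transition between Sections 3 and 4, and the final count at fixed $T$, are not covered.
- We treat least squares with permanent deletion of empty clusters. Least absolute deviations, and rules that keep or reseed the model of an empty cluster, need separate arguments.

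## Appendix A: The ARMA Criterion for Long Series

We use one elementary fact repeatedly. Suppose a function on $\mathcal M$ has a unique minimizer, which is interior and has positive definite Hessian. Then every function sufficiently close to it in $C^2$ has the same property, with a nearby minimizer.

**Lemma 7.** *Every partial derivative of $L(X,\cdot)$ of order at most three has the form $X^\top AX/T$, with $\|A\|$ bounded uniformly in $T$ and $\beta$. For unit innovation variance, $\|\mathbb E_bL(X,\cdot)-\ell_b\|_{C^2}=O(1/T)$ uniformly in $b\in\mathcal M$, and $b\mapsto\ell_b$ is continuous into $C^2$. Under (1), with fixed variances and with $c(i)$ denoting the process of $X_i$,*
$$\max_{i\le n}\big\|L(X_i,\cdot)-\sigma_{c(i)}^2\ell_{b_{c(i)}}\big\|_{C^2}\to0\quad\text{in probability}.$$

*Proof.* On a compact neighborhood of $\mathcal M$, the roots of both ARMA polynomials stay outside a disc of radius greater than one. Thus, for some $r<1$, the coefficient of $X_s$ in $e_t(\beta)$ and its first three derivatives are $O(r^{|t-s|})$. The corresponding matrices have bounded operator norm, which proves the first claim.

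Replacing $e_t$ or one of its derivatives by the stationary version, computed from the infinite past, changes it by $O(r^t)$ in $L^2$. This gives the $O(1/T)$ bound. Continuity follows from uniform convergence of the resulting series.

The covariance matrix of $X$ has bounded norm. Bernstein's inequality for Gaussian quadratic forms then bounds the probability of a deviation $\eta$, for one derivative at one $\beta$, by $2e^{-c_\eta T}$. All derivatives of order at most three are bounded by $C|X|^2/T$, which is at most a constant outside an event of probability $e^{-cT}$. A finite net therefore gives the bound $C_\eta e^{-c_\eta T}$ for a deviation $\eta$ in $C^2$. Sum this over $i\le n$. ∎

The next lemma shows that under (3), K-ARMA is a small perturbation of K-Means. Rescaling the data, we take $\sigma_c=1$. Let $\beta_T^*$ minimize $\mathbb EL(X_1,\cdot)$, and use the coordinate $x=\sqrt TJ^{1/2}(\beta-\beta_T^*)$. Put
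$$l_i(x)=T\big(L(X_i,\beta)-L(X_i,\beta_T^*)\big),\qquad Y_i=-\nabla l_i(0).$$

**Lemma 8.** *Assume (1) and (3).*

*(a) For large $n$, the $Y_i$ are i.i.d. and centered, with bounded fourth moments. Their density converges uniformly to $f$.*

*(b) There are $\epsilon_n\to0$ such that the following holds with probability tending to one. For all $i$ and all $|x|\le1/\epsilon_n$,*
$$\big|l_i(x)+\langle Y_i,x\rangle-\tfrac12|x|^2\big|\le\epsilon_n|x|^2.\tag{4}$$
*For every nonempty cluster $S$, its fit $\hat x_S$ and the mean $\bar Y_S$ of its $Y_i$ satisfy*
$$|\hat x_S-\bar Y_S|\le\epsilon_n|\bar Y_S|.\tag{5}$$

*Proof.* (a) By Lemma 7, $\beta_T^*\to b_0$. It is therefore interior, and $\mathbb EY_i=0$. Under process $c$,
$$\mathbb E\nabla L(X,\beta_T^*)=(J+o(1))(\beta_T^*-b_c)+O(1/T).$$
Averaging over $c$ gives $\sqrt T(\beta_T^*-b_0)\to\bar h$. Hence the mean of $Y_i$ under process $c$ tends to $\mu_c$.

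Next, $\sqrt T\nabla L=T^{-1/2}\sum e_t\nabla e_t$. Passing to stationary residuals changes this by $O(T^{-1/2})$ in $L^2$. By Isserlis' formula, the autocovariances of the stationary summands are continuous in $(b,\beta)$ and decay geometrically, uniformly. At $b=\beta=b_0$ the summands are martingale differences with covariance $J$. So the covariance of $Y_i$ under process $c$ tends to $I$.

For a unit vector $u$, the centered variable $\langle u,Y_i\rangle$ under process $c$ has the form $\sum_j\lambda_j(\xi_j^2-1)$ with independent standard normal $\xi_j$. Here $\max|\lambda_j|\le C/\sqrt T$ and $2\sum\lambda_j^2\to1$, uniformly in $u$. This gives bounded fourth moments and asymptotic normality. By concavity of the logarithm, for large $T$ the characteristic function at $tu$ has modulus
$$\prod_j(1+4t^2\lambda_j^2)^{-1/4}\le(1+4C^2t^2/T)^{-T/(16C^2)}.$$
The right side decreases in $T$ and is integrable over $\mathbb R^d$ once $T$ is large. Fourier inversion and dominated convergence give uniform convergence of the densities.

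(b) By Lemma 7, all the functions $L(X_i,\cdot)$ are uniformly $o_p(1)$ from $\ell_{b_0}$ in $C^2$. The same then holds for their averages over any cluster. With probability tending to one, all fits therefore lie in a ball about $b_0$ of some radius $r_n\to0$, which we may choose with $r_n\sqrt T\to\infty$. On this ball $\nabla^2l_i=I+o_p(1)$, uniformly in $i$. Taylor's theorem gives (4), and the first order condition gives (5). ∎

## Appendix B: Additional Proofs

### B.1 Overlapping Clusters

Fix $m\ge2$. Let $\mathcal D$ be the set of $m$-tuples $x=(x_1,\dots,x_m)$ of distinct points of $\mathbb R^d$. Write $\|x\|=\max|x_j|$ and $\operatorname{sep}(x)=\min_{j\ne l}|x_j-x_l|$.

The Lloyd map $\Lambda$ replaces each $x_j$ by the centroid, under $f$, of its Voronoi cell. Each centroid is interior to its cell, so $\Lambda$ is a continuous map from $\mathcal D$ to $\mathcal D$. If $p_j$ is the mass of cell $j$, the energy $E(x)=\int\min_j|y-x_j|^2f(y)\,dy$ satisfies
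$$E(x)-E(\Lambda x)\ge\sum_jp_j\,|x_j-(\Lambda x)_j|^2.\tag{6}$$

It is known that bounded exact orbits of $\Lambda$ remain separated [11, 12], and our second step below follows that idea. We need a version for approximate orbits.

**Lemma 9.** *For each $x\in\mathcal D$ there are $\eta>0$ and a compact $\mathcal K\subset\mathcal D$ with the following property. If $\|x^0-x\|\le\eta$, and if $x^t\in\mathcal D$ and $\|x^{t+1}-\Lambda x^t\|\le\eta$ for all $t<s$, then $x^0,\dots,x^s\in\mathcal K$.*

*Proof.* **Boundedness.** Let $P$ be closed and convex with nonempty interior, and let $y_c$ be its nearest point to $\mu_c$. Condition $N(\mu_c,I)$ on $P$ and use polar coordinates about $y_c$. Every direction $u$ into $P$ has $\langle u,y_c-\mu_c\rangle\ge0$. The radial density is therefore the $\chi_d$ density times a nonincreasing function, and the mean radius is at most $\sqrt d$.

Projection onto $P$ is 1-Lipschitz, so $|y_c|\le\operatorname{dist}(0,P)+|\mu_c|$. The centroid under $f$ is a convex combination of the component centroids. Hence
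$$|\operatorname{centroid}(P)|\le\operatorname{dist}(0,P)+C_0,\qquad C_0=\sqrt d+\max_c|\mu_c|.\tag{7}$$
Take $\eta\le1$ and $C_1=C_0+1$. By (7), each step increases the norm of any center by at most $C_1$.

Order the current norms as $0=r_0\le r_1\le\dots\le r_m$, and let $\Sigma$ be their sum. Some gap $g=r_{l+1}-r_l$ is at least $\Sigma/m^2$. Start from the center of norm $r_{l+1}$ and move a distance $g/3$ toward the origin. The point reached is closer to that center than to any center of norm at most $r_l$. It therefore lies in the cell of a center of norm at least $r_{l+1}$. By (7), that center's new norm is at most $r_{l+1}-g/3+C_1$.

The new sum of norms is thus at most $(1-\frac1{3m^2})\Sigma+mC_1$. All $x^t$ and $\Lambda x^t$ consequently lie in a closed ball $\mathcal B$ that does not depend on $\eta$ or $s$.

**Close centers force a drop in energy.** We claim there are $\delta,\rho_0>0$ such that
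$$y\in\mathcal B\cap\mathcal D,\quad\operatorname{sep}(y)<\rho_0\qquad\Longrightarrow\qquad E(y)-E(\Lambda y)\ge2\delta.$$
Otherwise, take a convergent sequence of configurations whose separation and energy drop both tend to zero. At least two centers have a common limit. The cells of all the centers with that limit eventually cover a fixed ball about it. Along a subsequence, one of them, say cell $j$, has mass at least some $a>0$.

Cell $j$ lies in a half-space bounded by its bisector with another of these centers, and that bisector is at distance $o(1)$ from $y_j$. Every one-dimensional marginal density of $f$ is at most 1. The centroid of cell $j$ is therefore at distance at least $a/2$ from the bisector. By (6), the drop is at least $a(a/2-o(1))^2$, a contradiction.

**Separation.** Decrease $\rho_0$ so that $\rho_0\le\operatorname{sep}(x)/2$. By compactness, choose $\rho_0>\rho_1>\dots>0$ such that $y\in\mathcal B$ and $\operatorname{sep}(y)\ge\rho_i$ imply $\operatorname{sep}(\Lambda y)\ge2\rho_{i+1}$. Fix an integer $M>\max_{\mathcal B}E/\delta$. Take $\eta\le\rho_M/2$ so small that a displacement of size $\eta$ within $\mathcal B$ changes $E$ by at most $\delta$.

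Every step from a configuration with separation below $\rho_0$ now lowers $E$ by at least $\delta$. There cannot be $M$ consecutive such steps. Since $\operatorname{sep}(x^0)\ge\rho_0$, every $x^t$ comes at most $M$ steps after a configuration with separation at least $\rho_0$. After $i\le M$ steps from such a configuration, the separation is at least $\rho_i$. We may therefore take $\mathcal K=\{y\in\mathcal B:\operatorname{sep}(y)\ge\rho_M\}$. ∎

**Theorem 2 (restated).** *Under (1) and (3), $N$ converges in distribution to $k$, $W$ or $V_{k,d}$, according as $d=1$, $d=2$ or $d\ge3$.*

*Proof.* **Step 1: limits of the data.** The following limits hold jointly.

(i) The initial fits, multiplied by $\sqrt n$, converge in distribution to $k$ independent $N(0,k\Gamma)$ vectors. This follows from (5) and the central limit theorem.

(ii) In probability, $n^{-1}\sum|Y_i|^2\to\operatorname{tr}\Gamma$, and
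$$\frac1n\sum_i(1,Y_i)\mathbf 1_P(Y_i)\to\int_P(1,y)f(y)\,dy$$
uniformly over intersections $P$ of at most $2k$ half-spaces. Indeed, these functions form VC classes with envelope $1+|y|$, so their expected uniform deviation from their means is $O(n^{-1/2})$ [13, Theorem 2.14.1]. The means converge uniformly by Lemma 8(a).

(iii) The point process $\Xi_n=\sum_i\delta_{\sqrt nY_i}$ has intensity $n^{1-d/2}(f(0)+o(1))$ on bounded sets. It converges vaguely to zero if $d\ge3$, and to a Poisson process of intensity $f(0)$ if $d=2$. If $d=1$, then $n^{-1/2}\Xi_n$ converges to $f(0)$ times Lebesgue measure.

For $d=2$, the limits in (i) and (iii) are independent. To see this, condition on the indices and values of the points of $\Xi_n$ in a fixed ball. There are $O_p(1)$ of them, and their contribution to (i) vanishes. The other $Y_i$ are i.i.d. with mean $O(n^{-3/2})$ and covariance tending to $\Gamma$, so (i) still holds.

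By Skorokhod's representation, we may assume that these limits hold almost surely and that (4) and (5) hold for all large $n$. We also discard null sets on which the limit in (i) is not in general position.

For $d=2$ we discard the null sets on which any of the following occurs:

- a Poisson point is equidistant from two initial points;
- a Poisson point is equidistant from the means of two disjoint nonempty finite sets of Poisson points;
- the means of three pairwise disjoint such sets are collinear.

Each is a nontrivial polynomial condition on finitely many points with a joint density. The rest of the proof is deterministic.

**Step 2: one round.** Suppose the current models are of two kinds. The *outer* models converge to distinct points $x_j$. The *inner* models have the form $(a_j+o(1))/\sqrt n$ with distinct $a_j$. If there are inner models, suppose that every $x_j$ is nonzero, and that each $a_j$ is either a vertex or an interior point of the convex hull of the $a_l$. Initially, all models are inner and these conditions hold.

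Form the Voronoi cells of the $x_j$, including the origin as an extra site if there are inner models. Divide the cell of the origin among the vertices $a_j$ by the cones
$$\{y:\langle y,a_j-a_l\rangle\ge0\text{ for all }l\}.$$
This partitions $\mathbb R^d$ into convex polyhedra $P_j$ with nonempty interiors, one for each outer model and each inner vertex.

Fix $\zeta>0$. By (4), for large $n$ a series is assigned to $j$ whenever $Y_i\in P_j$, $|Y_i|\le1/\zeta$, and $Y_i$ is at distance at least $\zeta$ from all the defining hyperplanes. By (ii), the limit superior of $n^{-1}\sum(1+|Y_i|)$ over the series not covered by this rule tends to zero with $\zeta$. Each of these clusters is therefore nonempty, and by (5) its new fit converges to the centroid of $P_j$.

The centroids are interior to their polyhedra, so they are distinct. If there are at least two inner models, the origin is interior to no $P_j$, so the centroids are also nonzero. We now regard all these models as outer. If there was only one inner model, none remains.

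It remains to treat an interior point $a_j$. Write $y_i=\sqrt nY_i$, and let $a_l^{(n)}/\sqrt n$ be the inner models. By (4), uniformly in $i$,
$$n\,l_i\big(a_l^{(n)}/\sqrt n\big)=-\langle y_i,a_l^{(n)}\rangle+\tfrac12|a_l^{(n)}|^2+o(1).\tag{8}$$
Since $a_j$ is interior, there is $c>0$ with $\max_l\langle y,a_l^{(n)}-a_j^{(n)}\rangle\ge c|y|$ for all $y$ and all large $n$. Only series with $y_i$ in a fixed bounded set can therefore choose $j$. Such series prefer the inner models to every outer one. By (8), the region that chooses $j$ converges to the bounded Voronoi cell of $a_j$ among the $a_l$. Now (iii) and (5) give three cases.

- If $d\ge3$, the cluster is empty.
- If $d=2$, it consists of the series corresponding to the Poisson points in that cell. If there are any, the model stays inner and $a_j$ is replaced by their mean.
- If $d=1$, it is nonempty. The model stays inner and $a_j$ is replaced by the midpoint of its cell.

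The new inner points are distinct, and our exclusion of null sets ensures that the hypotheses of this step hold again.

**Step 3: all later rounds.** Each round turns at least one inner model into an outer one, so after at most $k$ rounds all models are outer. Their number $m$ is $k$ for $d=1$ and $W$ for $d=2$. For $d\ge3$ it is the number of vertices of the initial hull. This has the law of $V_{k,d}$, because an invertible linear map preserves vertices.

At that round the models converge to some $x\in\mathcal D$. Take $\eta$ and $\mathcal K$ from Lemma 9. Step 2, with no inner models, applies to every convergent sequence of configurations in $\mathcal K$. By compactness, for all large $n$, one round started anywhere in $\mathcal K$ leaves no cluster empty and differs from $\Lambda$ by at most $\eta$. By Lemma 9 and induction, the algorithm stays in $\mathcal K$ forever. Hence $N=m$ for all large $n$. ∎

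*Proof of Corollary 3.* Let $Y_i$ be the $i$th observation minus the population mean. Its density is $f$, and the errors in (4) and (5) are zero. The preceding proof uses only Lemma 8, so it applies. ∎

### B.2 Separated Clusters

Let $\delta_K$ be the largest possible minimum Euclidean distance among $K$ points of the unit sphere in $\mathbb R^d$. Theorem 2.2 of [14], applied to this sphere, states that
$$\delta_K\,K^{1/(d-1)}\to2\left(\frac{d\,\omega_d\,\Delta_{d-1}}{\omega_{d-1}}\right)^{1/(d-1)},$$
and that optimal configurations are asymptotically uniformly distributed. In particular,
$$\tau_d(K)\sim\frac{4\log K}{\delta_K^2}.\tag{9}$$

**Theorem 6, part 1 (restated).** *For $d\ge2$, $\pi_k\to0$ as $K\to\infty$, uniformly over admissible mixtures and $\log k\le(1-\varepsilon)\tau_d(K)$.*

*Proof.* We prove this for arbitrary unit vectors $u_1,\dots,u_K$. The idea is that many pairs of directions must be close, and a single unusually distant $Z_j$ then captures both members of some pair.

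We may assume $k\ge K$, since otherwise $\pi_k=0$. Fix $\zeta\in(0,1)$, and define $t$ by $k\bar\Phi(t)=\zeta$, where $\bar\Phi=1-\Phi$. Then $t\sim\sqrt{2\log k}\to\infty$. If two directions are within $1/(t\log K)$ of each other, Lemma 1 gives $\pi_k=O(1/\log K)$. Assume from now on that no two are.

**Many close pairs.** Fix a small $\eta>0$ and put $K'=\lceil(1-\eta)K\rceil$. Any $K'$ directions contain a pair at distance at most $\delta_{K'}$. Removing such pairs one at a time yields at least $\eta K/2-1$ disjoint pairs. For one of these pairs $u,v$, write $|u-v|=2s$. Then $s\to0$, and by (9),
$$\frac{t^2s^2}2\le(1+o(1))(1-\varepsilon)(1-\eta)^{-2/(d-1)}\log K\le(1-\varepsilon/2)\log K,\tag{10}$$
provided $\eta$ is small enough in terms of $\varepsilon$.

Let $m=(u+v)/|u+v|$ be the midpoint of the pair. Any pair whose midpoint is within $3/t$ of $m$ has both members within $C\sqrt{\log K}/t$ of $m$. By the assumed separation and a comparison of volumes, there are $O((\log K)^{3d/2})$ such pairs. We can therefore keep $K^{1-o(1)}$ pairs whose midpoints are more than $3/t$ apart.

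**A region that captures a pair.** To each retained pair attach the cylinder
$$\{xm+y:\ x>R,\ y\perp m,\ |y|\le1\},\qquad R=\frac{t+s}{\sqrt{1-s^2}}.$$
Every $z$ in it satisfies $\langle u,z\rangle>t$ and $\langle v,z\rangle>t$. It also satisfies $\big|z/|z|-m\big|\le1/t$, so the cylinders are disjoint.

The standard Gaussian measure of the cylinder is a positive constant, depending only on $d$, times $\bar\Phi(R)$. We have $R/t\to1$, and by (10),
$$\frac{R^2-t^2}2=\frac{t^2s^2+2ts+s^2}{2(1-s^2)}\le(1-\varepsilon/2+o(1))\log K.$$
Mills' ratio gives $\bar\Phi(R)\ge\bar\Phi(t)K^{-1+\varepsilon/2-o(1)}$. The union $A$ of the cylinders thus satisfies
$$k\,\mathbb P(Z_1\in A)\ge\zeta K^{\varepsilon/2-o(1)}\to\infty.$$
So with probability tending to one, some $Z_j$ lies in $A$.

**The capture.** Condition on the first such index $j$ and on $Z_j$. These determine a pair $u,v$. The earlier points are conditioned only to avoid $A$, and the later ones are unconditioned. Since $A\subset\{|z|>t\}$, we have $\mathbb P(Z_1\in A)\le1/2$ for large $K$.

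The conditional probability that some other point has inner product greater than $t$ with $u$ or $v$ is therefore at most $4k\bar\Phi(t)=4\zeta$. Outside that event, $j(u)=j(v)=j$. Hence $\pi_k\le4\zeta+o(1)$, uniformly in the directions and in $k$. Since $\zeta$ was arbitrary, the claim follows. ∎

**Theorem 6, part 2 (restated).** *If $d\ge2$ and $\mathcal M$ contains a regular point, there are admissible mixtures with equal weights and variances for which $\pi_k\to1$ as $K\to\infty$, uniformly over $\log k\ge(1+\varepsilon)\tau_d(K)$.*

*Proof.* Let $x_1,\dots,x_K$ be an optimal configuration on the sphere, with empirical mean $\bar x$ and covariance $S$. By asymptotic uniformity, $\bar x\to0$ and $S\to I/d$. The map
$$\Psi(x)=\frac{S^{1/2}(x-\bar x)}{|S^{1/2}(x-\bar x)|}$$
therefore converges to the identity in $C^1$ on the sphere. In particular, the points $\Psi(x_c)$ are $(1-o(1))\delta_K$-separated.

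Let $b_0$ be regular, with $J=\nabla^2\ell_{b_0}(b_0)$. Take equal weights, unit variances and
$$b_c=b_0+rJ^{-1/2}(x_c-\bar x).$$
Hold $K$ fixed and let $r\downarrow0$. All the criteria $F_c$ tend to $\ell_{b_0}$ in $C^2$. So the $b_c$ are eventually regular, and the pooled criterion has a unique minimizer, which is interior, with $H\to J$. Taylor expansion gives
$$\beta^*=b_0+o(r),\qquad g_c=-rJ^{1/2}(x_c-\bar x)+o(r).$$
The mixture is thus admissible for small $r$. Moreover,
$$\langle v_c,v_{c'}\rangle=g_c^\top H^{-1}GH^{-1}g_{c'}=r^4(x_c-\bar x)^\top S(x_{c'}-\bar x)+o(r^4).$$
The distances between the $u_c$ consequently converge to those between the $\Psi(x_c)$. For each large $K$, fix $r$ so small that the $u_c$ are $\delta'$-separated, with $\delta'=(1-o(1))\delta_K$.

By (9), $k^{-\delta'^2/4}\le K^{-(1+\varepsilon/2)}$ for large $K$. By a comparison of volumes, at most $(2i+3)^d$ directions lie at a distance in $[i\delta',(i+1)\delta')$ from a given one. Lemma 1 and a union bound now give
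$$1-\pi_k\le K\sum_{i\ge1}(2i+3)^dK^{-(1+\varepsilon/2)i^2}=O(K^{-\varepsilon/2}),$$
which tends to zero. ∎
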